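# Merging Uniquely Solvable Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several causal models over overlapping sets of variables agree on every experiment that two of them can both describe. Must one model contain them all? The question is answered here for models whose equations, possibly with feedback, have a unique solution under every intervention. Two such models can always be merged, with no new variables or values and no condition on their causal graphs. For more than two, a pattern of overlaps guarantees a merge exactly when it is conformal. For every other pattern, deciding whether a merge exists is NP-complete. As a consequence, Halpern's logic of uniquely solvable models has uniform Craig interpolation. Craig interpolation is shown to fail for his logics of recursive and of arbitrary models.

## 1. Introduction

Causal knowledge comes in pieces, since different investigators study different variables. Whether the pieces fit together depends on

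- how their sets of variables overlap, and
- what kind of model we accept as a description of the whole.

Halpern (2000), extending Galles and Pearl (1998), axiomatized three classes of structural-equation models: the recursive models $\mathcal T_{\rm rec}$, the uniquely solvable models $\mathcal T_{\rm uniq}$, and all models $\mathcal T$. He also showed that variables can be removed from a uniquely solvable model without changing what it says about the others. In this paper I ask about the reverse operation. *If uniquely solvable models agree wherever they overlap, are they all parts of one uniquely solvable model?*

There is reason to doubt it. Two models may order their shared variables in opposite ways, and pooling their equations can then create a loop with two solutions or none. Nevertheless, I prove the following.

1. Any two agreeing models can be merged.
2. Any number of agreeing models can be merged if their overlaps are *conformal*: whenever each pair of variables in a set occurs together in some model, the whole set does. No other pattern of overlaps gives this guarantee.
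3. For each nonconformal pattern, deciding whether a merge exists is NP-complete.
4. Of the logics of Halpern's three classes, only that of $\mathcal T_{\rm uniq}$ has Craig interpolation.

For probability distributions (Vorob'ev, 1962) and database relations (Beeri, Fagin, Maier, & Yannakakis, 1983), pairwise agreement guarantees a global object exactly when the overlaps are conformal *and chordal*. Atserias and Kolaitis (2021) prove the same for multisets, together with a complexity dichotomy on which item 3 is modeled. Here chordality is not needed. For example, four or more models arranged in a ring, each overlapping only its neighbors, can always be merged if they agree.

The closest work on causal models concerns the recursive case. Alrajeh, Chockler, and Halpern (2020) merge recursive models when, for each shared variable, one model is at least as informative as the other; see also Friedenberg and Halpern (2018). Gresele et al. (2022) study a probabilistic marginal problem with a known acyclic graph. I know of no earlier merging or interpolation theorem for $\mathcal T_{\rm uniq}$.

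The nearest analogue is in linear algebra. Johnson and Kroschel (1996) consider partial matrices with a symmetric set of specified positions. They show that if all fully specified principal minors are positive, then some completion has all principal minors positive. Their theorem suggested two features of my proof: joining one pair of variables at a time, and joining it by a negative loop.

Section 2 fixes the definitions and Section 3 states the merging theorem. Section 4 deals with interpolation, Section 5 with complexity, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Models and Formulas

### 2.1 Causal Models

I follow Halpern (2000). A *signature* $\mathcal S$ specifies finitely many exogenous variables, a finite set $\mathcal V$ of endogenous variables, and for each variable $X$ a finite range $\mathcal R(X)$ with at least two values. A *causal model* has an equation for each $X\in\mathcal V$, giving $X$ as a function of all the other variables. It is *recursive* if $\mathcal V$ can be ordered so that no equation depends on a later variable.

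A *context* is a setting of the exogenous variables. Models being compared have the same contexts and give the same range to a shared variable. Equations can be chosen separately in each context, so I fix a context and suppress it except when discussing formulas.

An *intervention* assigns values to some of the variables in $\mathcal V$, and a *state* assigns values to all of them. I treat assignments as sets of variable–value pairs and write $\alpha\beta$ for $\alpha\cup\beta$. A state $x$ is a *solution under* $\alpha$ if $\alpha\subseteq x$ and $x$ satisfies the equation of every variable not set by $\alpha$.

A model $T$ is *uniquely solvable* if each intervention $\alpha$ has exactly one solution, denoted $T(\alpha)$. For example, for a state $s$, let $Z_s$ be the model whose equations are the constants given by $s$. Then $Z_s(\alpha)$ fills in the unset variables from $s$. When each range has a value named $0$, I call $Z_{\mathbf 0}$ the *zero model*.

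A *tile* is a set of interventions of the form
$$[\gamma,x]=\{\alpha:\gamma\subseteq\alpha\subseteq x\},$$
where the *top* $x$ is a state and the *bottom* $\gamma$ is contained in $x$.

**Lemma 2.1:** *Uniquely solvable models correspond bijectively to partitions of the set of interventions into tiles, with $T(\alpha)$ the top of the tile containing $\alpha$.*

**Proof:** Given a model, let $\gamma_x$ be the restriction of $x$ to the variables whose equations $x$ violates. Then $x$ is a solution under $\alpha$ iff $\alpha\in[\gamma_x,x]$. Unique solvability says that these tiles form a partition.

Conversely, in a partition into tiles, each state $x$ is the top of exactly one tile $[\gamma_x,x]$. The equation for $X$ must send an assignment $y$ to $\mathcal V-\{X\}$ to the value of $X$ in the top of the tile containing $y$. With these equations, $x$ satisfies the equation for $X$ iff $x|_{\mathcal V-\{X\}}\in[\gamma_x,x]$, that is, iff $\gamma_x$ does not set $X$. So this model yields the given partition. ∎

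For binary variables, this is a standard description of the *unique sink orientations* of Szabó and Welzl (2001). It gives a convenient form of the composition and reversibility axioms of Galles and Pearl:
$$\text{if }\alpha\subseteq T(\beta)\text{ and }\beta\subseteq T(\alpha),\text{ then }T(\alpha)=T(\beta)=T(\alpha\cap\beta).\tag{1}$$
Indeed, $\alpha\beta$ lies in the tiles of both $\alpha$ and $\beta$, and tiles are closed under intersection of their members.

### 2.2 Marginals and Merges

For $W\subseteq\mathcal V$, define the *marginal* $T|_W$ by $T|_W(\alpha)=T(\alpha)|_W$ for interventions $\alpha$ on $W$. It is a uniquely solvable model. Its tiles are the sets $[\gamma,x|_W]$, where $[\gamma,x]$ is a tile of $T$ whose bottom sets only variables in $W$. This is the construction in the proof of Halpern's Theorem 4.2, and it preserves recursiveness (see also Bongers, Forré, Peters, & Mooij, 2021). Clearly $(T|_W)|_{W'}=T|_{W'}$ for $W'\subseteq W$.

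A *cover* is a list $V_1,\dots,V_m$ of nonempty sets with union $\mathcal V$. A *family* on it consists of a uniquely solvable model $T_i$ on each $V_i$. The family *agrees* if $T_i$ and $T_j$ have the same marginal on $V_i\cap V_j$ for all $i,j$. A *merge* is a uniquely solvable $T$ on $\mathcal V$ with $T|_{V_i}=T_i$ for all $i$. Agreement is necessary for a merge. Allowing extra variables in a merge would change nothing, since they could be marginalized out.

The *graph* of a cover joins two variables if some $V_i$ contains both. The cover is *conformal* if every clique of its graph lies in some $V_i$. Its *pattern* is the collection of index sets $\{i:X\in V_i\}$ for $X\in\mathcal V$, which records the occupied regions of the Venn diagram. Conformality is a property of the pattern: it says that pairwise intersecting index sets have a common element.

### 2.3 Syntax and Semantics

Halpern's language $\mathcal L^+$ consists of Boolean combinations of formulas $[\alpha]\eta$. Here $\eta$ is a Boolean combination of statements $X(\vec u)=x$, with $\vec u$ a context, and $[\alpha]\eta$ says that $\eta$ holds in all solutions under $\alpha$. The dual of $[\alpha]$ is $\langle\alpha\rangle$. The sublanguage $\mathcal L_{\rm uniq}$ requires $\eta$ to be a single statement. I allow the constants *true* and *false* in both languages.

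A uniquely solvable $T$ and its marginal $T|_W$ satisfy the same formulas whose variables all lie in $W$. So a merge preserves everything that any member of the family says.

## 3. The Merging Theorem

**Theorem 3.1:**

*(a) Every agreeing family on a conformal cover has a merge.*

*(b) If a cover is not conformal, then some cover with the same pattern and one more variable carries an agreeing family with no merge. The models in this family can be taken to be recursive, with binary variables.*

**Proof:** See the appendix. ∎

Every cover by two sets is conformal, so we have the following.

**Corollary 3.2:** *Two uniquely solvable models have a merge iff they have the same marginal on their shared variables.*

The idea is easiest to see when the two models have one private variable each, $A$ and $B$, both binary. In the merge, the shared variables obey the first model if $A=B$ and the second if $A\ne B$. If $A$ is held away from the value that the first model prescribes, then $B$ copies $A$, giving control to the first model. If $B$ is held away from its prescribed value, then $A$ takes the opposite value, giving control to the second. Otherwise each private variable obeys its own model. A spurious solution, in which each reacts to the other, would need both $B=A$ and $A\neq B$.

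The interaction between $A$ and $B$ may look like an artifact of this construction. In fact it can be unavoidable.

**Example 3.3:** Consider three recursive models with binary variables, where $\oplus$ is addition mod 2:
$$
\begin{aligned}
T_1&:\quad X=0,\quad A=X,\quad Y=X\oplus A;\\
T_2&:\quad Y=0,\quad B=Y,\quad X=Y\oplus B;\\
T_3&:\quad A=0,\quad B=0.
\end{aligned}
$$
All their marginals on overlaps are zero models, so they agree. Suppose that $T$ is a merge, and write states in the order $ABXY$.

By $T_2$ and $T_3$, we have $T(B\gets1)=0110$. Let $\alpha=(A\gets0,X\gets1)$. By $T_1$, we have $T(\alpha)=0b11$ for some $b$. If $b=1$, then (1), applied to $\alpha$ and $B\gets1$, gives $T(\alpha)=0110$, which is false. Hence $T(\alpha)=0011$.

Symmetrically, $T(\beta)=0011$ for $\beta=(B\gets0,Y\gets1)$. Now (1) gives $T(\emptyset)=0011$, contradicting $T_1$. So there is no merge. ∎

Thus $T_1$ and $T_2$, which do have a merge, jointly imply that intervening on one of $A$ and $B$ changes the other, although neither model mentions both variables. The next result shows that no finer conclusion about the interaction of two private variables can ever be drawn.

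**Proposition 3.4:** *Let $T_1,T_2,T_3$ be an agreeing family on $C\cup\{A\}$, $C\cup\{B\}$, and $\{A,B\}$, where $A,B\notin C$. If some equation of $T_3$ is not constant, then the family has a merge.*

**Proof:** See the appendix. ∎

The extra variable in Theorem 3.1(b) cannot always be omitted. For instance, the three pairs of a three-element set form a nonconformal cover to which the following applies.

**Proposition 3.5:** *If every $V_i$ has at most two variables, then every agreeing family has a merge.*

**Proof:** See the appendix. ∎

## 4. Interpolation

An *interpolant* for a valid implication $\varphi\Rightarrow\psi$ is a formula $\theta$, mentioning only variables and contexts common to $\varphi$ and $\psi$, such that $\varphi\Rightarrow\theta$ and $\theta\Rightarrow\psi$ are valid. In $\mathcal T_{\rm uniq}$ interpolants exist, and they can be chosen *uniformly*, depending on $\psi$ only through the common vocabulary.

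**Theorem 4.1:** *Fix a signature $\mathcal S$, and let validity refer to $\mathcal T_{\rm uniq}(\mathcal S)$. For each $\varphi\in\mathcal L^+$, set $C\subseteq\mathcal V$, and set $E$ of contexts, there is a formula $\theta\in\mathcal L_{\rm uniq}$, mentioning only variables in $C$ and contexts in $E$, such that*

*(a) $\varphi\Rightarrow\theta$ is valid, and*

*(b) $\theta\Rightarrow\psi$ is valid whenever $\varphi\Rightarrow\psi$ is valid and the variables and contexts common to $\varphi$ and $\psi$ lie in $C$ and $E$.*

**Proof:** For a uniquely solvable $T$, let $\chi_T$ be the conjunction of the formulas $[\alpha](X(\vec u)=x)$ true in $T$, where $\alpha$ is an intervention on $C$, $X\in C$, and $\vec u\in E$. Let $\theta$ be the disjunction of the finitely many $\chi_T$ with $T\models\varphi$. Then (a) holds.

Suppose that $\psi$ is as in (b) and $T_2\models\theta\wedge\neg\psi$. Then some $T_1\models\varphi$ has the same marginal on $C$ as $T_2$ in every context in $E$. Let $W$ be the set of variables in $\varphi$, and put $V_1=W\cup C$ and $V_2=(\mathcal V-W)\cup C$. These sets intersect in $C$, and $V_2$ contains the variables of $\psi$.

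Define $T$ context by context. In a context in $E$, use a merge of $T_1|_{V_1}$ and $T_2|_{V_2}$, which exists by Corollary 3.2. In any other context, use $T_1$ if $\varphi$ mentions that context and $T_2$ if it does not. Then $T\models\varphi\wedge\neg\psi$, a contradiction. ∎

By Halpern's completeness theorems (his Theorems 3.2 and 3.3), validity here can be replaced by provability in his system ${\rm AX}^+_{\rm uniq}$, or in ${\rm AX}_{\rm uniq}$ for formulas of $\mathcal L_{\rm uniq}$. Neither of the other two classes has interpolation.

**Example 4.2:** For $\mathcal T_{\rm rec}$, use the four variables of Example 3.3, and let
$$
\begin{aligned}
\varphi&=[A\gets0,X\gets0](Y=0)\wedge[A\gets0,X\gets1](Y=1),\\
\varphi'&=[B\gets0,Y\gets0](X=0)\wedge[B\gets0,Y\gets1](X=1).
\end{aligned}
$$
The first formula forces $X$ to precede $Y$ and the second forces the reverse, so $\varphi\Rightarrow\neg\varphi'$ is valid in $\mathcal T_{\rm rec}$. But $T_1$, extended by $B=0$, satisfies $\varphi$, and $T_2$, extended by $A=0$, satisfies $\varphi'$. These recursive models satisfy the same formulas in $X$ and $Y$, so there is no interpolant.

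For $\mathcal T$, use just three binary variables $A,B,X$. The implication
$$[\emptyset](X=0)\wedge\langle\emptyset\rangle(A=0)\wedge\langle\emptyset\rangle(A=1)\ \Rightarrow\ \langle\emptyset\rangle(X=0\wedge B=1)$$
is valid, because $A$ is a function of $B$ and $X$. The model with equations $X=0$, $A=B$, $B=A$ satisfies the antecedent, and the zero model falsifies the consequent. No formula mentioning only $X$ distinguishes them. ∎

## 5. Decision Procedures

Fix a pattern. Its *merging problem* is to decide, given a family on a cover with that pattern, whether the family has a merge. The input lists the ranges and tabulates the equations in full, so hardness does not come from a succinct encoding.

**Theorem 5.1:** *The merging problem is solvable in polynomial time if the pattern is conformal, and is NP-complete otherwise. Hardness holds even for agreeing families with no exogenous variables.*

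**Proof:** See the appendix. ∎

In particular, merging three agreeing models is already NP-complete.

## 6. Conclusion

Requiring unique solutions while permitting feedback gives a class of models in which two theories can conflict only over something expressible in their common vocabulary. Interpolation is lost if feedback is forbidden, and also if uniqueness is dropped. For many models, conformality of the pattern determines both whether agreement suffices and how hard it is to decide if a merge exists.

Proposition 3.5 shows that an individual nonconformal cover can still guarantee a merge when some regions of its Venn diagram contain only one variable. I have not determined all such covers.

## Appendix A. Proofs

I start with the case of two private variables. Let $T_1$ and $T_2$ be uniquely solvable models on $C\cup\{A\}$ and $C\cup\{B\}$, with common marginal $T_0$ on $C$. I use $\delta$ for interventions on $C$ and $c$ for states of $C$. A value $a$ of $A$ also stands for the assignment $A\gets a$, and likewise for $B$. Let $a_c$ be the value of $A$ in $T_1(c)$, and let $b_c$ be the value of $B$ in $T_2(c)$.

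**Lemma A.1:** *Suppose that functions $g(a,c)\in\mathcal R(B)$ and $f(b,c)\in\mathcal R(A)$ satisfy the following conditions.*

*(i) There are no $c$, $a\ne a_c$, and $b\ne b_c$ with $g(a,c)=b$ and $f(b,c)=a$.*

*(ii) For all $\delta,a,b$, we have $g(a,T_0(\delta))=g(a,T_1(\delta a)|_C)$ and $f(b,T_0(\delta))=f(b,T_2(\delta b)|_C)$.*

*Then the following formulas, in which $c=T_0(\delta)$, define a merge $T$ of $T_1$ and $T_2$:*
$$
\begin{aligned}
T(\delta)&=T(\delta a_c)=T(\delta b_c)=c\,a_c\,b_c,\\
T(\delta a)&=T_1(\delta a)\,g(a,c)\qquad\text{if }a\ne a_c,\\
T(\delta b)&=T_2(\delta b)\,f(b,c)\qquad\text{if }b\ne b_c,\\
T(\delta ab)&=\begin{cases}
T_1(\delta a)\,b&\text{if }a\ne a_c\text{ and }b=g(a,c),\\
T_2(\delta b)\,a&\text{if }b\ne b_c\text{ and }a=f(b,c),\\
c\,a\,b&\text{otherwise.}
\end{cases}
\end{aligned}\tag{2}
$$

**Proof:** The tiles of $T_1$ whose bottom does not set $A$ are the sets $[\gamma,c\,a_c]$, where $[\gamma,c]$ is a tile of $T_0$. Its other tiles have the form $[\gamma a,c'a]$. They therefore partition the interventions $\delta a$ with $a\neq a_{T_0(\delta)}$. The same holds for $T_2$ and $B$.

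Call a pair of values *reserved at $c$* if it has one of the forms
$$(a_c,b_c),\qquad (a,g(a,c))\text{ with }a\ne a_c,\qquad (f(b,c),b)\text{ with }b\ne b_c.$$
The first form excludes the other two, and by (i) those exclude each other. Take the following tiles:

1. $[\gamma,\ c\,a_c\,b_c]$ for each tile $[\gamma,c]$ of $T_0$;
2. $[\gamma a,\ c'a\,g(a,c')]$ for each tile $[\gamma a,c'a]$ of $T_1$;
3. $[\gamma b,\ c'b\,f(b,c')]$ for each tile $[\gamma b,c'b]$ of $T_2$;
4. $[\gamma ab,\ c\,a\,b]$ for each tile $[\gamma,c]$ of $T_0$ and each $(a,b)$ not reserved at $c$.

Fix $\delta$ and let $c=T_0(\delta)$. The interventions $\delta$, $\delta a_c$, and $\delta b_c$ lie in exactly one of these tiles, of kind 1. Each other $\delta a$ lies in exactly one, of kind 2, and each other $\delta b$ lies in exactly one, of kind 3.

By (ii), $\delta ab$ lies in a tile of kind 1, 2, or 3 precisely when $(a,b)$ has the first, second, or third reserved form at $c$, respectively. That tile is then unique. It lies in a tile of kind 4, again unique, precisely when $(a,b)$ is not reserved at $c$.

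So the tiles form a partition, and Lemma 2.1 gives a uniquely solvable model. Reading off the tops gives (2). Restricting the first three lines of (2) shows that the marginals are $T_1$ and $T_2$. ∎

The next lemma transfers examples on three sets to every nonconformal pattern.

**Lemma A.2:** *Fix a nonconformal cover and $k\ge1$. There is a cover with the same pattern and $k-1$ more variables, with the following property. Every agreeing family $S_1,S_2,S_3$ on $C\cup\{A\}$, $C\cup\{B\}$, $\{A,B\}$, with $|C|=k$, can be transformed in polynomial time into an agreeing family on this cover that has a merge iff $S_1,S_2,S_3$ does. The transformation preserves recursiveness and introduces only binary variables.*

**Proof:** Let $N$ be a minimal clique contained in no $V_i$. Then $|N|\ge3$. Choose distinct $A,B,X\in N$ and put $D=N-\{A,B,X\}$. Add $k-1$ variables to exactly the sets containing $X$, and let $C$ consist of these variables and $X$. Put $Q=C\cup\{A,B\}$.

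By minimality, the union of $D$ with any one of the three sets in the lemma lies in some $V_i$. Conversely, if $D\subseteq V_i$, then $V_i\cap Q$ lies in one of those three sets, since $N\not\subseteq V_i$.

Name one value of each variable in $Q$ as $0$, and give the other variables the range $\{0,1\}$. For $W\supseteq D$ and a uniquely solvable model $S$ on $W\cap Q$, define a model $S^W$ on $W$ as follows. Variables outside $Q$ have the constant equation $0$. Variables in $Q$ obey $S$ if all variables in $D$ are $1$, and are $0$ otherwise. This model is uniquely solvable, and it is recursive if $S$ is. Its marginal on $W'\subseteq W$ is $(S|_{W'\cap Q})^{W'}$ if $D\subseteq W'$, and is the zero model otherwise.

If $D\not\subseteq V_i$, let $T_i$ be the zero model. Otherwise let $T_i=(S_j|_{V_i\cap Q})^{V_i}$, for any $S_j$ whose variables include $V_i\cap Q$. The description of the marginals shows that the $T_i$ agree. It also shows that if $S$ merges the $S_j$, then $S^{\mathcal V}$ merges the $T_i$.

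Conversely, suppose that $T$ merges the $T_i$. Fix all variables of $D$ to $1$ in $T$, and take the marginal on $Q$ of the resulting uniquely solvable model. This merges the $S_j$. ∎

**Proof of Theorem 3.1:** For distinct variables $A$ and $B$, name two values of each as $0$ and $1$. Put $g(0)=0$ and $g(a)=1$ for $a\ne0$. Put $f(0)=1$ and $f(b)=0$ for $b\neq0$. Then $f(g(a))\ne a$ for all $a$. Viewed as functions independent of $c$, these satisfy the conditions of Lemma A.1 for every $C$ and all agreeing $T_1,T_2$. Denote the resulting merge by $T_1\star T_2$.

This operation commutes with marginalization. That is, for $D\subseteq C$,
$$(T_1\star T_2)|_{D\cup\{A,B\}}=T_1|_{D\cup\{A\}}\star T_2|_{D\cup\{B\}}.\tag{3}$$
To see this, let $\delta$ be an intervention on $D$. The case distinctions in (2) depend on the models only through $a_c$ and $b_c$. These are the values of $A$ in $T_1(\delta)$ and of $B$ in $T_2(\delta)$, so they are unchanged on passing to the marginals. In each case, the right side of (2) restricts to the corresponding expression for the marginals. This proves (3).

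Now let $G$ be a graph on $\mathcal V$. A *system on $G$* assigns a uniquely solvable model $T_K$ on $K$ to every clique $K$, in such a way that $T_K|_{K'}=T_{K'}$ whenever $K'\subseteq K$. An agreeing family on a conformal cover gives a system on the graph of the cover: let $T_K=T_i|_K$ for any $V_i\supseteq K$.

I claim that a system on $G$ extends to the graph obtained by adding an edge $AB$. Each new clique has the form $K=C\cup\{A,B\}$, where $C\cup\{A\}$ and $C\cup\{B\}$ are old cliques. Define
$$T_K=T_{C\cup\{A\}}\star T_{C\cup\{B\}},$$
using the same $f$ and $g$ for all the new cliques. Let $K'\subseteq K$. If $K'$ omits $A$ or $B$, then $T_K|_{K'}=T_{K'}$ because $T_K$ is a merge. If $K'$ contains both, the same equality follows from (3). This proves the claim.

Add edges until the graph is complete. Then $T_{\mathcal V}$ is a merge of the original family, proving (a). For (b), apply Lemma A.2, with $k=2$, to Example 3.3. ∎

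**Proof of Proposition 3.4:** Let the equations of $T_3$ be $B=g(A)$ and $A=h(B)$, with unique solution $(a^*,b^*)$. By symmetry, assume that $g(a')\neq b^*$ for some $a'$. Let $f$ equal $h$, except that $f(b^*)=a'$.

No pair satisfies both $g(a)=b$ and $f(b)=a$. For $b\ne b^*$ it would be a second solution of $T_3$, and for $b=b^*$ it would contradict the choice of $a'$. So Lemma A.1 applies.

Take $\delta=\emptyset$ in (2). By agreement, $a_c=a^*$ and $b_c=b^*$. Thus the merge responds to each $a$ with $g(a)$ and to each $b$ with $h(b)$. Its marginal on $\{A,B\}$ is therefore $T_3$. ∎

The remaining proofs modify the zero model locally, in the spirit of the subcube reorientations of Schurr and Szabó (2004). Let $s$ be a state, and let $\gamma\subseteq s$ use only nonzero values. The *box* $K(\gamma,s)$ is the set of interventions $\delta\supseteq\gamma$ that give every variable they set either the value $0$ or its value in $s$.

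**Lemma A.3:** *Given pairwise disjoint boxes, there is a uniquely solvable model $M$ with $M(\delta)=Z_s(\delta)$ on each given box $K(\gamma,s)$ and $M(\delta)=Z_{\mathbf 0}(\delta)$ elsewhere. Each given box is a union of tiles of $M$ and also a union of tiles of $Z_{\mathbf 0}$. Outside the boxes, the two models have the same tiles.*

**Proof:** For $K=K(\gamma,s)$, let $t$ be $s$ with the variables set by $\gamma$ changed to $0$. For both $r=\mathbf 0$ and $r=t$, we have $\delta\in K$ iff $Z_r(\delta)\in K$. So $K$ is a union of tiles of $Z_{\mathbf 0}$ and also a union of tiles of $Z_t$. Replace the former by the latter in each box. Since $Z_t=Z_s$ on $K$, Lemma 2.1 gives the result. ∎

**Proof of Proposition 3.5:** Assume that there are at least two variables. Rename values so that each $T_i(\emptyset)$ is zero, and give each pair of variables that has no model the zero model.

For a variable $X$ and a value $x\ne0$, let $s^{X,x}$ be the state that gives $X$ the value $x$, and gives each other $Y$ its response to $X\gets x$ in the model on $\{X,Y\}$. The boxes $K(X\gets x,s^{X,x})$ are pairwise disjoint. This is clear for two values of one variable. If the boxes for $X\gets x$ and $Y\gets y$ met, then $(x,y)$ would be a second solution of the model on $\{X,Y\}$.

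The model of Lemma A.3 responds to $X\gets x$ with $s^{X,x}$ and to $X\gets0$ with $\mathbf 0$. So each of its two-variable marginals has the required equations. ∎

**Proof of Theorem 5.1:** The number of states of each input model is polynomial in the input length. Since the number of models is fixed, so is the number of states of $\mathcal V$. The number of interventions is at most the square of the number of states. Thus agreement can be tested in polynomial time, and a merge can be guessed and verified in polynomial time. With Theorem 3.1(a), this gives both upper bounds.

For hardness, by Lemma A.2 it suffices to treat agreeing families on $C\cup\{A\}$, $C\cup\{B\}$, $\{A,B\}$ with $|C|=16$.

*An auxiliary problem.* An instance consists of propositions, each colored $0$, $1$, or $2$, and of clauses. A clause contains one proposition of each color and has a *sign* $a\in\{0,1\}$. A $0$–$1$ assignment $\tau$ satisfies the clause if $\tau(p)\ne a$ for some member $p$. Each proposition occurs in at most five clauses. There is a distinguished clause $e=\{z_0,z_1,z_2\}$ of sign $1$, where $z_b$ has color $b$. The question is whether some $\tau$ with $\tau(z_0)=\tau(z_1)=\tau(z_2)=0$ satisfies all the clauses.

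I reduce 3-SAT (Garey & Johnson, 1979) to this problem. First create propositions $z^j_b$ of color $b$, for polynomially many $j\geq0$, with $z_b^0=z_b$. For each $z_b^{j+1}$, add a clause of sign $j\bmod2$ containing it and the two propositions at level $j$ of the other colors. Given the values required at level $0$, these clauses hold iff every $z_b^j$ has value $j\bmod 2$. This supplies constants of each value and color, each occurring in at most three clauses so far.

For propositions $p,q$ of different colors, two clauses express $\tau(p)\ne\tau(q)$. For $a=0,1$, take a clause of sign $a$ containing $p$, $q$, and a fresh constant of value $a$ and the third color.

For each 3-SAT variable, use this device to build a chain of propositions whose values alternate and whose colors cycle through $0,1,2$. Every six consecutive members supply both literals in all three colors. Express each 3-SAT clause as a clause of sign $0$ on fresh copies of its literals. No proposition then occurs more than five times, so the auxiliary problem is NP-hard.

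*The three models.* Given an instance, form the graph joining each clause to its members. Call $e,z_1,z_2$ the *roots*. Each vertex has at most $15$ others within distance two. So we can greedily distribute the nonroots among $16$ variables, in such a way that vertices within distance two go to different variables. These variables form $C$. The range of each consists of $0$ and its vertices, with a dummy value added if it has no vertices.

For a nonroot $v$, let $\gamma_v$ assign $v$ to its variable. For a root, let $\gamma_v=\emptyset$. Let $s_v$ be the state that contains $\gamma_v$ and $\gamma_u$ for all neighbors $u$ of $v$, and is $0$ elsewhere. Put $K_v=K(\gamma_v,s_v)$. Then
$$\text{if }u\ne v\text{ and }K_u\cap K_v\ne\emptyset,\text{ then }u,v\text{ are adjacent or }\{u,v\}=\{z_1,z_2\}.\tag{4}$$
Indeed, if one of them, say $u$, is a nonroot, then a common member uses the value $u$, which must therefore occur in $s_v$. If both are roots, note that $e$ is adjacent to $z_1$ and $z_2$.

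By (4) and Lemma A.3, the boxes of the clauses of sign $a$ determine a model $M_1^a$ on $C$. Likewise, the boxes of the propositions of color $b$ determine a model $M_2^b$. Let $\mathcal R(A)=\{0,1\}$ and $\mathcal R(B)=\{0,1,2\}$. Define

- $a_c=1$ if $c$ lies in the box of a clause of sign $0$, and $a_c=0$ otherwise;
- $b_c=1$ if $c$ lies in the box of a proposition of color $0$, and $b_c=0$ otherwise.

In $T_1$, the equation for $A$ is $c\mapsto a_c$, and the variables in $C$ obey $M_1^a$ when $A=a$. Define $T_2$ in the same way from $b_c$ and $M_2^b$. Let $T_3$ be the zero model on $\{A,B\}$.

An intervention that sets $A$ clearly has a unique solution in $T_1$. Under an intervention $\delta$ on $C$, the solutions are the states $c\,a_c$ with $M_1^{a_c}(\delta)=c$. By (4) and the definition of $a_c$, the state $c$ lies in no box of $M_1^{a_c}$. Its tile there is thus its tile in $Z_{\mathbf 0}$, and the condition becomes $Z_{\mathbf 0}(\delta)=c$. Hence $T_1$ is uniquely solvable, with marginal $Z_{\mathbf 0}$ on $C$. The same argument applies to $T_2$.

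The state $\mathbf 0$ lies only in the boxes of the roots, so $a_{\mathbf 0}=b_{\mathbf 0}=0$. Thus the three models agree. Since $|C|$ is fixed, their tables can be computed in polynomial time.

*From a merge to an assignment.* Let $T$ be a merge. For a proposition $p$ of color $b$, the state $T(\gamma_p b)$ extends $s_p$. Let $\tau(p)$ be the value of $A$ in this state.

For a clause $v$ of sign $a$, the state $T(\gamma_v a)$ extends $s_v$. Let $b$ be the value of $B$ in this state, and let $p$ be the member of $v$ of color $b$. Suppose that $\tau(p)=a$. Then each of the disjoint interventions $\gamma_v a$ and $\gamma_p b$ is contained in the solution under the other. By (1), $T(\emptyset)$ extends $s_v$. This is impossible, because $T(\emptyset)|_C=\mathbf 0$, whereas $s_v$ contains the member of $v$ of color $0$, which is not a root. So $\tau(p)\neq a$, and $v$ is satisfied.

Since the marginal on $\{A,B\}$ is the zero model, $\tau(z_1)=\tau(z_2)=0$. For $v=e$ the same fact gives $b=0$, so $p=z_0$ and $\tau(z_0)=0$.

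*From an assignment to a merge.* Let $\tau$ be an assignment of the required kind. For each clause $v$, choose a member $p_v$ whose value differs from the sign of $v$, taking $p_e=z_0$. Define
$$
g(a,c)=\begin{cases}\text{the color of }p_v&\text{if }c\in K_v\text{ for a clause }v\text{ of sign }a,\\ b_c&\text{otherwise,}\end{cases}
$$
$$
f(b,c)=\begin{cases}\tau(p)&\text{if }c\in K_p\text{ for a proposition }p\text{ of color }b,\\ a_c&\text{otherwise.}\end{cases}
$$

A violation of condition (i) of Lemma A.1 would have to use the first case of both definitions. Then $c\in K_v\cap K_p$, so $p$ belongs to $v$ by (4). Since $p$ has the color of $p_v$, we get $p=p_v$. Hence $f(b,c)=\tau(p_v)\ne a$, a contradiction.

Condition (ii) holds for $g$ because $Z_{\mathbf 0}(\delta)$ and $M_1^a(\delta)$ are either equal or lie in the same box of $M_1^a$. The argument for $f$ is the same.

So Lemma A.1 merges $T_1$ and $T_2$. By (2), the merge responds to $A\gets0$ and to $B\gets0$ with the zero state. It responds to $A\gets1$ with $B=g(1,\mathbf 0)=0$. For $b=1,2$, it responds to $B\gets b$ with $A=f(b,\mathbf 0)=\tau(z_b)=0$. Its marginal on $\{A,B\}$ is therefore $T_3$. ∎

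## References

Alrajeh, D., Chockler, H., & Halpern, J. Y. (2020). Combining experts' causal judgments. *Artificial Intelligence*, 288. arXiv:2005.10180.

Atserias, A., & Kolaitis, P. G. (2021). Structure and complexity of bag consistency. In *Proc. PODS 2021*. arXiv:2012.12126.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3), 479–513.

Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5), 2885–2915.

Friedenberg, M., & Halpern, J. Y. (2018). Combining the causal judgments of experts with possibly different focus areas. In *Proc. KR 2018*.

Galles, D., & Pearl, J. (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3(1), 151–182.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

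Gresele, L., von Kügelgen, J., Kübler, J. M., Kirschbaum, E., Schölkopf, B., & Janzing, D. (2022). Causal inference through the structural causal marginal problem. In *Proc. ICML 2022*. arXiv:2202.01300.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12, 317–337.

Johnson, C. R., & Kroschel, B. K. (1996). The combinatorially symmetric P-matrix completion problem. *Electronic Journal of Linear Algebra*, 1, 59–63.

Schurr, I., & Szabó, T. (2004). Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31(4), 627–642.

Szabó, T., & Welzl, E. (2001). Unique sink orientations of cubes. In *Proc. FOCS 2001*, pp. 547–555.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7(2), 147–163.
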